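# Minimax Regret for Adaptive Probabilistic Policy Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learner that reuses an old policy must decide how often to follow it. Chevaleyre and Machado Pamponet tuned this *transfer rate* with a continuum-armed bandit. Assuming that earlier actions do not affect later value functions, they bounded the regret over $n$ episodes by $O(H^2n^{2/3}\log^{2/3}n)$, where $H=1/(1-\gamma)$. We determine the optimal regret up to absolute constants. It is $\min\{Hn,H^{5/4}\sqrt n\}$ under their assumption, and $\min\{Hn,H^{5/4}\sqrt{n\ln(3H)}\}$ without it. We also give a high-probability bound and extend the results to a library of old policies. Our method uses the number of times each policy was selected during an episode. Some such information is necessary: for fixed $\gamma$, every bandit algorithm that sees only discounted returns has worst-case regret $\Omega(\sqrt{n\ln n})$.

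## 1 Introduction

A reinforcement learning agent in a large environment cannot afford to try everything. A policy learned on an earlier task can steer it towards rewarding regions, but can also mislead it when the two tasks differ. Probabilistic Policy Reuse (PPR) [2] follows the old policy at each step with some probability, the transfer rate. A good rate depends on both tasks, so it has to be found during learning.

Chevaleyre and Machado Pamponet [1] proposed AdaTran, a wrapper in which a bandit algorithm chooses the rate before each episode. For rewards in $[0,1]$ and discount factor $\gamma=1-1/H$, their main result bounds the regret over $n$ episodes by $O(H^2n^{2/3}\log^{2/3}n)$, whatever the number of states. It assumes that the value of each rate in each episode is fixed in advance. This generally fails for an agent that learns, because its current policy depends on what it has explored.

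In this paper we keep the wrapper, replace its bandit algorithm, and prove the following.

- **With the assumption of [1],** the expected regret is at most $8H^{5/4}\sqrt n$.
- **Without the assumption,** and for any underlying learning rule, the regret is at most $12H^{5/4}\sqrt{n\ln(6H/\delta)}$ with probability at least $1-\delta$.
- **Both rates are optimal** in expectation, up to absolute constants and the trivial bound $Hn$. Dropping the assumption thus costs a factor of order $\sqrt{\ln(3H)}$.
- **No algorithm that sees only discounted returns** can match the dependence on $n$ in either bound.

With $K$ old policies, the exponent $5/4$ becomes $1+K/4$, and the upper and lower bounds agree up to factors depending only on $K$.

The main idea is to describe the reward of step $k$ through $2k$ random policy selections, although it depends on only the first $k$. The $k$ fictitious selections smooth the importance weights. This lets us work directly on the continuum of rates, and avoids the logarithm that a grid would cost.

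Sections 2 and 3 describe the setting and the transfer learners. Section 4 states the bandit problem and reviews what is known about it. Section 5 presents our algorithm, Section 6 bounds its regret, and Section 7 proves the lower bounds.

## 2 Preliminaries

The agent acts in a Markov Decision Process (MDP) with discount factor $0<\gamma<1$. Learning lasts a known number $n$ of episodes, indexed by $h$. Each starts from a fixed initial distribution and stops at a goal state or a time limit. The steps of an episode are indexed by $k=1,2,\dots$, and $r_{h,k}$ is the reward at step $k$ of episode $h$. After the episode stops we pad the sequence with zeros. The *return* of the episode is $\sum_k\gamma^{k-1}r_{h,k}$.

Rewards may be random and lie in $[0,1]$. For rewards in $[-r_{max},r_{max}]$, rescale the padded sequence affinely to $[0,1]$ and multiply our upper bounds by $2r_{max}$. We write
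$$H=\frac1{1-\gamma},\qquad \lambda_k=(1-\gamma)\gamma^{k-1},$$
so that $\sum_{k\ge1}\lambda_k=1$ and $\sum_{k\ge1}k\lambda_k=H$.

The agent is given $K\ge1$ old policies $\bar\pi_1,\dots,\bar\pi_K$ on the same states and actions. The setting of [1] is $K=1$. The agent also maintains an *ongoing policy*, for instance the $\epsilon$-greedy policy of a Q-learner.

## 3 Transfer Learners Driven by Random Switches

A transfer rate is a point $\varphi=(\varphi_0,\dots,\varphi_K)$ of the probability simplex $\Delta$. At step $k$ the agent draws a *switch* $I_k\in\{0,\dots,K\}$ from $\varphi$, using fresh randomness. Table 1 writes the two learners of [1] in this form. Switches can still be drawn after the episode has stopped, and then have no effect.

| Policy followed at step $k$ | Learner |
|---|---|
| $\bar\pi_{I_k}$ if $I_k\ge1$, otherwise the ongoing policy | PPR |
| $\bar\pi_{I_k}$ if $I_k\ge1$ and an independent coin of bias $0.95^{k-1}$ shows heads, otherwise the ongoing policy | PPR-decay |

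**Table 1.** Two transfer learners expressed through switches.

The ongoing policy is updated by an arbitrary rule *Learn*, which may act after every step and use all earlier transitions. As in [1], *Learn* is not given the current rate.

Let $\mathcal F_h$ be the $\sigma$-field of everything up to the end of episode $h$, and let $\mathbb E_h=\mathbb E[\,\cdot\mid\mathcal F_{h-1}]$. The rate $\varphi_h$ influences episode $h$ only through its switches. Hence
$$\mathbb E[r_{h,k}\mid\mathcal F_{h-1},\varphi_h,I_{h,1},\dots,I_{h,k}]=g_h(I_{h,1},\dots,I_{h,k}),\tag{1}$$
where $g_h(i_1,\dots,i_k)\in[0,1]$ is the mean reward at step $k$ when the switches are forced to be $i_1,\dots,i_k$. The function $g_h$ is $\mathcal F_{h-1}$-measurable. Our upper bounds use nothing else about the MDP or the learner, so they cover both rows of Table 1.

## 4 Tuning the Transfer Rate as a Bandit Problem

The expected return of episode $h$ at rate $\varphi$, given the past, is
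$$V_h(\varphi)=\sum_{k\ge1}\gamma^{k-1}\sum_{i_1,\dots,i_k}\varphi_{i_1}\cdots\varphi_{i_k}\,g_h(i_1,\dots,i_k).$$
This is a continuous function from $\Delta$ to $[0,H]$. We call *task* an MDP together with the old policies and the transfer learner.

**Definition 1 (The tuning problem).** *Before each episode $h$, a tuner chooses $\varphi_h\in\Delta$, possibly at random, from what it has observed so far. Its regret is*
$$R_n=\max_{\varphi\in\Delta}\sum_{h=1}^nV_h(\varphi)-\sum_{h=1}^nV_h(\varphi_h).$$

The bound of [1] is for this regret, under the following hypothesis.

**Assumption 2.** *The functions $V_1,\dots,V_n$ are fixed in advance.*

Without Assumption 2, $R_n$ compares the tuner with the best rate in hindsight for the value functions that actually arose. It does not compare with a separate training run at that rate. The latter is a form of policy regret, which cannot be made sublinear against general adaptive adversaries [17].

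Three lines of work bear on this problem.

*Bandits that observe returns.* In [1], $V_h$ is shown to be Lipschitz and Kleinberg's CAB1 algorithm [3] is applied. For much smoother functions, recent adversarial kernel bandit algorithms [6,7] achieve regret $\sqrt n$ times powers of $\ln n$. Proposition 12 shows that no method of this kind can reach $O(\sqrt n)$ here.

*Bandits with expert advice or mediator feedback* [8,9,10,11]. Here each of $N$ options induces a known distribution on observable outcomes. The sharpest general bound we know has leading term $\sqrt{\mathcal Cn\ln(e^2N/\mathcal C)}$, where $\mathcal C\ge1$ bounds a capacity of the family [12]. For $K=1$, one can apply it to a fine grid of rates and estimate $\mathcal C$ as in Lemma 6. This gives order $H^{5/4}\sqrt{n\ln(nH)}$ under Assumption 2. We have not seen this consequence stated, but we regard it as the bound to beat. It carries a factor $\sqrt{\ln n}$, and it does not control $R_n$ when Assumption 2 fails.

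*Reuse of several policies.* Li and Zhang [4] use a finite bandit to choose among old policies. Zaki et al. [5] optimize per-step mixtures of fixed controllers by policy gradient. Neither gives the minimax regret of Definition 1.

## 5 BernTran: A Tuner That Counts Switches

The *count* of a sequence of switches is the vector $x\in\mathbb N^{K+1}$ recording how often each value occurs. We write $|x|=\sum_ix_i$.

**Definition 3.** *The Bernstein polynomial of index $x$ and its maximum are*
$$b_x(\varphi)=\frac{|x|!}{\prod_ix_i!}\prod_i\varphi_i^{x_i},\qquad m(x)=\max_{\varphi\in\Delta}b_x(\varphi).$$
*Let $\mathcal Y_k=\{y\in\mathbb N^{K+1}:|y|=2k\}$. For $|x|=k$ and $y\in\mathcal Y_k$, put*
$$W(x|y)=\binom{2k}{k}^{-1}\prod_i\binom{y_i}{x_i},\qquad s(y)=\sum_{|x|=k,\ x\le y}W(x|y)\,m(y-x).$$

Thus $b_x(\varphi)$ is the probability that $|x|$ switches have count $x$. Likewise, $W(x|y)$ is the probability that the first $k$ of $2k$ switches have count $x$, given that all $2k$ have count $y$. It vanishes unless $x\le y$, and it does not depend on $\varphi$. Expanding the definitions gives
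$$W(x|y)\,b_y=b_x\,b_{y-x}\quad(x\le y),\qquad\text{hence}\qquad\sum_{y\in\mathcal Y_k}W(x|y)\,b_y=b_x.\tag{2}$$
The second identity is the classical degree elevation formula.

Let $L=\max\{1,\lceil H\ln n\rceil\}$, so that $\gamma^L\le1/n$, and let $\mathcal Y=\mathcal Y_1\cup\dots\cup\mathcal Y_L$. Operations on vectors of $\mathbb R^{\mathcal Y}$ are coordinatewise, and
$$\langle u,v\rangle=\sum_{k=1}^L\lambda_k\sum_{y\in\mathcal Y_k}u(y)v(y).$$
Let $b(\varphi)=(b_y(\varphi))_{y\in\mathcal Y}$, and let $\mathcal Q$ be the convex hull of $\{b(\varphi):\varphi\in\Delta\}$. This set is compact, and $\langle q,1\rangle\le1$ for all $q\in\mathcal Q$.

---

**Algorithm 1: BernTran**, with $\eta=\sqrt{2/n}$ and a parameter $\beta\ge0$.

For each episode $h=1,\dots,n$:

1. Let $q_h$ minimize over $\mathcal Q$ the function
$$F_h(q)=\sum_{j<h}\langle q,\tilde\ell_j\rangle-\frac2\eta\langle\sqrt s,\sqrt q\rangle.$$
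2. By a fixed measurable rule, choose a finitely supported distribution $p_h$ on $\Delta$ with $\int b\,dp_h=q_h$. Draw $\varphi_h\sim p_h$.
3. Run the transfer learner for one episode at rate $\varphi_h$. For $k\le L$, record $r_{h,k}$ and the count $X_{h,k}$ of the first $k$ switches.
4. With $\bar q_h(x)=\int b_x\,dp_h$, set for $k\le L$ and $y\in\mathcal Y_k$
$$\hat\ell_h(y)=(1-r_{h,k})\frac{W(X_{h,k}|y)}{\bar q_h(X_{h,k})},\qquad\tilde\ell_h(y)=\frac1\beta\ln\bigl(1+\beta\hat\ell_h(y)\bigr).$$
If $\beta=0$, set $\tilde\ell_h=\hat\ell_h$.

---

The minimizer in step 1 is unique by strict convexity. All its coordinates are positive, because $s>0$, the set $\mathcal Q$ contains a positive vector, and the square root has infinite slope at zero. By (2), $\bar q_h$ is positive too, so step 4 is well defined.

Several ingredients are borrowed. The square-root regularizer comes from [13,14], the importance weights are of the type used in EXP4 [8], and the logarithmic transform appears in Neu's analysis of implicit exploration [15]. What we add is their use on counts of doubled length, with the weights $s(y)$.

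## 6 Properties of the Value Function and of Its Estimates

In [1], Bernstein polynomials serve to show how complicated a value function can be. We start from the converse observation: every value function is a discounted sum of Bernstein polynomials with bounded coefficients.

**Lemma 4.** *There is an $\mathcal F_{h-1}$-measurable vector $\ell_h\in[0,1]^{\mathcal Y}$ such that $\mathbb E_h\hat\ell_h=\ell_h$ and, for all $\varphi$,*
$$0\le1-V_h(\varphi)/H-\langle b(\varphi),\ell_h\rangle\le1/n.$$

*Proof.* Let $f_h(x)\in[0,1]$ be the average of $1-g_h$ over the sequences with count $x$. These sequences are equally likely under every rate, so
$$1-V_h(\varphi)/H=\sum_{k\ge1}\lambda_k\sum_{|x|=k}f_h(x)\,b_x(\varphi).$$
For $y\in\mathcal Y_k$ put $\ell_h(y)=\sum_{|x|=k}W(x|y)f_h(x)$. By (2), the terms with $k\le L$ add up to $\langle b(\varphi),\ell_h\rangle$. The remaining terms add up to a number in $[0,\gamma^L]$.

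Given $\mathcal F_{h-1}$, the count $X_{h,k}$ equals $x$ with probability $\bar q_h(x)$. By (1), the conditional mean of $1-r_{h,k}$ on this event is $f_h(x)$. Therefore $\mathbb E_h\hat\ell_h(y)=\ell_h(y)$. ∎

The next lemma is the reason for doubling the counts. With ordinary importance weights, the right side of its first inequality would be $1$. The fictitious switches reduce it to $s(y)$.

**Lemma 5.** *For every $y\in\mathcal Y$ we have $q_h(y)\,\mathbb E_h[\hat\ell_h(y)^2]\le s(y)$. Moreover $\langle q_h,\hat\ell_h\rangle\le1$.*

*Proof.* Let $y\in\mathcal Y_k$, $|x|=k$ and $x\le y$. By (2),
$$W(x|y)\,q_h(y)=\int b_x\,b_{y-x}\,dp_h\le m(y-x)\,\bar q_h(x).$$
It follows that
$$q_h(y)\,\mathbb E_h[\hat\ell_h(y)^2]\le\sum_{|x|=k}\frac{W(x|y)^2q_h(y)}{\bar q_h(x)}\le s(y).$$
The second identity in (2) gives $\sum_{y\in\mathcal Y_k}q_h(y)\hat\ell_h(y)=1-r_{h,k}\le1$, which proves the last claim. ∎

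The total weight $\langle s,1\rangle$ will play the role of a number of arms. To bound it we estimate $\sum_{|x|=k}m(x)$, the Shtarkov sum of the multinomial family [18].

**Lemma 6.** *We have $\langle s,1\rangle\le D$, where $D=e(K+1)2^{K-1}H^{K/2}$.*

*Proof.* The mean of $b_x$ under the uniform distribution on $\Delta$ is $\binom{|x|+K}{K}^{-1}$. Integrating (2) therefore gives, for $|x|=k$,
$$\sum_{y\in\mathcal Y_k}W(x|y)=\binom{2k+K}{K}\Big/\binom{k+K}{K}\le2^K.$$
Since $W(x|y)=W(y-x|y)$, we have $s(y)=\sum_{|x|=k}W(x|y)m(x)$. Thus
$$\sum_{y\in\mathcal Y_k}s(y)\le2^K\sum_{|x|=k}m(x).$$

The polynomial $b_x$ is largest at $x/k$. So $m(x)=\kappa_k^{-1}\prod_i\kappa_{x_i}$, where $\kappa_j=j^je^{-j}/j!$ and $\kappa_0=1$. The standard Stirling bounds give, for $j\ge1$,
$$\frac1{e\sqrt j}\le\kappa_j\le\frac1{\sqrt{2\pi j}}\le\frac1{2\sqrt j}\le4^{-j}\binom{2j}{j}.$$
The numbers $4^{-j}\binom{2j}{j}$, $j\ge0$, are the Taylor coefficients of $(1-z)^{-1/2}$. Put $\alpha=(K+1)/2\ge1$ and write $(1-z)^{-\alpha}=\sum_k\nu_kz^k$. Then $\sum_{|x|=k}m(x)\le e\sqrt k\,\nu_k$.

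Differentiating the series gives $\sum_{k\ge1}k\nu_k\gamma^{k-1}=\alpha H^{\alpha+1}$. Also $\nu_k=\nu_{k-1}(k-1+\alpha)/k\le\alpha\nu_{k-1}$, so $\sum_{k\ge1}\nu_k\gamma^{k-1}\le\alpha H^\alpha$. By the Cauchy–Schwarz inequality,
$$\langle s,1\rangle\le\frac{2^Ke}{H}\sum_{k\ge1}\gamma^{k-1}\sqrt k\,\nu_k\le2^Ke\,\alpha H^{\alpha-1/2}=D.\qquad∎$$

We now follow the minimum of $F_h$ from one episode to the next. Define $q_{n+1}$ as in step 1, and let $G_h=F_{h+1}(q_{h+1})-F_h(q_h)$.

**Lemma 7.** *We have $0\le G_h\le1$ and, for every $q\in\mathcal Q$,*
$$\sum_{h=1}^nG_h\le\sum_{h=1}^n\langle q,\tilde\ell_h\rangle+\frac{2\sqrt D}\eta,\qquad\mathbb E_hG_h\ge\langle q_h,\ell_h\rangle-\frac{\beta D}2-\eta\sqrt D.$$

*Proof.* We use $0\le\tilde\ell_h\le\hat\ell_h$ and $\tilde\ell_h\ge\hat\ell_h-\beta\hat\ell_h^2/2$. Since $F_{h+1}\ge F_h$ on $\mathcal Q$, we have $G_h\ge0$. Also $G_h\le F_{h+1}(q_h)-F_h(q_h)\le1$ by Lemma 5.

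By Lemma 6 and the Cauchy–Schwarz inequality,
$$0\le\langle\sqrt s,\sqrt q\rangle\le\sqrt D\qquad(q\in\mathcal Q).\tag{3}$$
The sum $\sum_hG_h$ telescopes and is at most $F_{n+1}(q)-F_1(q_1)$. With (3), this gives the first displayed claim.

For the second, put $v=q_h$, $u=q_{h+1}$ and $z=\sqrt v-\sqrt u$. As $v$ minimizes $F_h$ over $\mathcal Q$, the derivative of $F_h$ at $v$ in the direction $u-v$ is nonnegative. Subtracting this derivative from $F_h(u)-F_h(v)$ gives
$$F_h(u)-F_h(v)\ge\frac1\eta\bigl\langle\sqrt{s/v},\,z^2\bigr\rangle.$$
Next, $u\ge v-2z\sqrt v$ and $\tilde\ell_h\ge0$. Minimizing a quadratic in each coordinate of $z$, we obtain
$$\begin{aligned}
G_h&=F_h(u)-F_h(v)+\langle u,\tilde\ell_h\rangle\\
&\ge\langle v,\tilde\ell_h\rangle+\bigl\langle1,\ \eta^{-1}\sqrt{s/v}\,z^2-2\sqrt v\,\tilde\ell_hz\bigr\rangle\\
&\ge\langle v,\tilde\ell_h\rangle-\eta\bigl\langle\sqrt{v/s},\,v\tilde\ell_h^2\bigr\rangle\\
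&\ge\langle v,\hat\ell_h\rangle-\bigl\langle\beta/2+\eta\sqrt{v/s},\ v\hat\ell_h^2\bigr\rangle.
\end{aligned}$$
By Lemmas 4 and 5, the conditional mean of the last line is at least $\langle v,\ell_h\rangle-\frac\beta2\langle s,1\rangle-\eta\langle\sqrt s,\sqrt v\rangle$. Lemma 6 and (3) finish the proof. ∎

These lemmas combine into the regret bounds.

**Theorem 8.** *Consider any task, and let $D=e(K+1)2^{K-1}H^{K/2}$.*

*(a) With $\beta=0$, BernTran satisfies, for every fixed $\varphi\in\Delta$,*
$$\mathbb E\sum_{h=1}^n\bigl(V_h(\varphi)-V_h(\varphi_h)\bigr)\le H\bigl(1+\sqrt{8Dn}\bigr).$$
*Under Assumption 2, the same bound holds for $\mathbb ER_n$.*

*(b) Let $0<\delta<1$, $\Lambda=K\ln(3H)+\ln(2/\delta)$ and $\beta=\sqrt{2\Lambda/(Dn)}$. Without Assumption 2, BernTran satisfies*
$$R_n\le5H\sqrt{Dn\Lambda}$$
*with probability at least $1-\delta$. The same bound holds for $\mathbb ER_n$.*

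*Proof.* Let $Z_h=\langle b(\varphi_h),\ell_h\rangle-G_h\in[-1,1]$. Since $\mathbb E_hb(\varphi_h)=q_h$, Lemma 7 gives $\mathbb E_hZ_h\le\beta D/2+\eta\sqrt D$. Note that $(2/\eta+n\eta)\sqrt D=\sqrt{8Dn}$. By Lemmas 4 and 7, for all $\varphi$ simultaneously,
$$\frac1H\sum_h\bigl(V_h(\varphi)-V_h(\varphi_h)\bigr)\le1+\sqrt{8Dn}+\frac{\beta Dn}2+\sum_h(Z_h-\mathbb E_hZ_h)+\sum_h\langle b(\varphi),\tilde\ell_h-\ell_h\rangle.\tag{4}$$

(a) If $\beta=0$ and $\varphi$ is fixed, both sums on the right have mean zero. Under Assumption 2, the best rate is such a fixed $\varphi$.

(b) We bound the last sum uniformly in $\varphi$. Put
$$U(y)=\exp\Bigl(\beta\sum_h\bigl(\tilde\ell_h(y)-\ell_h(y)\bigr)\Bigr),\qquad\bar U=\gamma^L+\sum_{k=1}^L\frac{\lambda_k}{(2k+1)^K}\sum_{y\in\mathcal Y_k}U(y).$$
We have $\mathbb E_he^{\beta\tilde\ell_h(y)}=1+\beta\ell_h(y)\le e^{\beta\ell_h(y)}$, so $\mathbb EU(y)\le1$. As $|\mathcal Y_k|\le(2k+1)^K$, it follows that $\mathbb E\bar U\le1$.

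For each $\varphi$ and $k$, the numbers $b_y(\varphi)$ form a probability distribution on $\mathcal Y_k$. Hence
$$\begin{aligned}
\beta\sum_h\langle b(\varphi),\tilde\ell_h-\ell_h\rangle&\le\sum_{k=1}^L\lambda_k\ln\sum_{y\in\mathcal Y_k}U(y)\\
&\le K\sum_{k\ge1}\lambda_k\ln(2k+1)+\ln\bar U\\
&\le K\ln(3H)+\ln\bar U.
\end{aligned}$$
The second line uses Jensen's inequality with the weights $\lambda_1,\dots,\lambda_L,\gamma^L$. The third uses it with $\sum_kk\lambda_k=H$.

By Markov's inequality, $\ln\bar U\le\ln(2/\delta)$ except with probability $\delta/2$. By the Azuma–Hoeffding inequality, $\sum_h(Z_h-\mathbb E_hZ_h)\le\sqrt{2n\ln(2/\delta)}$ except with probability $\delta/2$. When both hold, (4) gives
$$R_n/H\le1+\sqrt{8Dn}+\sqrt{2Dn\Lambda}+\sqrt{2n\Lambda}\le5\sqrt{Dn\Lambda},$$
where we used $D\ge2e$ and $\Lambda\ge\ln6$. For the bound in expectation, use instead that the martingale sum has mean zero and that $\mathbb E\ln\bar U\le0$. ∎

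For $K=1$ we have $D=2e\sqrt H$, which gives the two bounds announced in the introduction. Neither depends on the number of states or actions.

## 7 Tasks on Which Tuning Is Hard

We now show that Theorem 8 is tight. All tasks below use PPR with a deterministic ongoing policy. Except in Proposition 12, the tuner may observe all states, actions, switches and rewards, as well as the ongoing policy.

We first put the standard testing argument of [8] in a convenient form.

**Lemma 9.** *Let $M\ge12$ and $a>0$. Let $w_1,\dots,w_M\ge0$ be continuous functions on $\Delta$ with $\sum_iw_i\le1$ and $\max w_i\ge1/3$ for each $i$. Consider tasks $0,1,\dots,M$ such that, for each $i\ge1$:*

- *in task $i$, every $V_h$ equals $aw_i$ plus a constant;*
- *given the past and the rate $\varphi$, the laws $P_0$ and $P_i$ of one episode's observations in tasks $0$ and $i$ satisfy $\mathrm{KL}(P_0\|P_i)\le Mw_i(\varphi)/(72n)$.*

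*Then every tuner has $\mathbb ER_n\ge an/6$ in one of these tasks.*

*Proof.* Choose $i$ for which $\sum_hw_i(\varphi_h)$ has mean at most $n/M$ in task $0$. By the chain rule, the divergence between the laws of the whole observed history in tasks $0$ and $i$ is at most $1/72$. By Pinsker's inequality, their total variation distance is at most $1/12$. In task $i$ the same sum therefore has mean at most $n/M+n/12\le n/6$. The best fixed rate makes it at least $n/3$. ∎

We shall also use that, for $|\xi|\le1/4$,
$$\mathrm{KL}\bigl(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\xi)\bigr)=-\tfrac12\ln(1-4\xi^2)\le4\xi^2.\tag{5}$$

**The counting MDP.** Suppose $H\ge H_0$, where $H_0$ is a sufficiently large absolute constant, and let $d=\lceil KH\rceil$. Measure distances in $\Delta$ by the Euclidean norm on the coordinates $1,\dots,K$.

In the cube $0\le\varphi_1,\dots,\varphi_K\le1/(2K)$, take a maximal set $\varphi^1,\dots,\varphi^M$ of points at mutual distance at least $3/\sqrt d$. Balls of that radius around these points cover the cube. The unit ball of $\mathbb R^K$ has volume at most $(2\pi e/K)^{K/2}$, so
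$$M\ge\Bigl(\frac d{72\pi eK}\Bigr)^{K/2}\ge\Bigl(\frac H{615}\Bigr)^{K/2}.\tag{6}$$
In particular, the choice of $H_0$ makes $M$ larger than any given absolute constant.

Let *cell $i$* consist of the counts $x$ with $|x|=d$ and $\|x/d-\varphi^i\|<3/(2\sqrt d)$. The cells are disjoint. At rate $\varphi^i$, the count $X$ of $d$ switches satisfies $\mathbb E\|X/d-\varphi^i\|^2\le1/(2d)$. By Markov's inequality, it lies in cell $i$ with probability at least $7/9$. Since $\varphi^i_0\ge1/2$, the functions
$$w_i(\varphi)=\varphi_0\sum_{x\in\text{cell }i}b_x(\varphi)$$
satisfy $w_i(\varphi^i)\ge1/3$ and $\sum_iw_i\le1$.

The MDP has parameters $\theta\in\{0,1\}^M$ and $0<\xi\le1/4$. Its actions are $0,\dots,K$, and $\bar\pi_j$ always plays $j$. An episode has three stages.

1. During the first $d$ steps, the state is the count of the actions taken so far. The ongoing policy plays $0$, and rewards are zero.
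2. Step $d+1$ has reward zero and leads to a state *win* or a state *lose*. Playing action $0$ in cell $i$ is called a *pull* of $i$, and wins with probability $1/2+\xi\theta_i$. In every other case the probability is $1/2$.
3. The agent stays in that state for $\lceil H\rceil$ steps, earning $1$ per step in *win* and $0$ in *lose*. The episode then stops.

A win has return $B=\gamma^{d+1}H(1-\gamma^{\lceil H\rceil})$. For $H\ge2$ we have $1/4\le\gamma^H\le1/e$ and $d+1\le2KH$, so
$$B\ge32^{-K}H.\tag{7}$$
A cell is *open* if the ongoing policy plays $0$ throughout it, and *closed* if it plays $1$ throughout it. Every cell will be one or the other, and changes occur only between episodes. A closed cell cannot be pulled, so
$$V_h(\varphi)=\frac B2+B\xi\sum_{i\text{ open in episode }h}\theta_i\,w_i(\varphi).\tag{8}$$

**Proposition 10.** *Let $H\ge H_0$ and $\xi=\min\{1/4,\sqrt{M/(288n)}\}$. Every tuner has $\mathbb ER_n\ge B\xi n/6$ in some task satisfying Assumption 2.*

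*Proof.* Keep all cells open. Let $\theta=0$ in task $0$, and let $\theta$ be the $i$th unit vector in task $i$. These two tasks differ only in the outcome of a pull of $i$. By (5), the divergence for one episode is at most $4\xi^2w_i(\varphi)$. Lemma 9 applies with $a=B\xi$. ∎

When *Learn* reacts to the past, the regret can be larger. For finitely many arms, Bacchiocchi, Cesari and Colomboni [16] showed that an adversary can force a logarithmic factor by withdrawing an arm's bonus after a number of plays. We produce the same effect inside a fixed MDP. The withdrawal is carried out by the ongoing policy and is triggered by a likelihood ratio.

**Proposition 11.** *Let $H\ge H_0$ and $\xi=\min\{1/4,\sqrt{M\ln M/(256n)}\}$. There is a deterministic rule Learn for which every tuner has $\mathbb ER_n\ge B\xi n/12$ in some counting MDP.*

*Proof.* If the pulls of cell $i$ have so far produced $u$ wins and $v$ losses, let $\Gamma_i=(1+2\xi)^u(1-2\xi)^v$. *Learn* keeps cell $i$ open exactly when $\Gamma_i\le2$. This rule does not use $\theta$, and a closed cell stays closed.

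Draw the $\theta_i$ independently, with $\mathbb P(\theta_i=1)=1/24$. It suffices to bound the regret averaged over $\theta$. The likelihood of a history, including the tuner's choices, is proportional to $\prod_i\Gamma_i^{\theta_i}$. Given the history, the $\theta_i$ are therefore independent, with
$$\mathbb P(\theta_i=1\mid\text{history})=\frac{\Gamma_i}{23+\Gamma_i}.\tag{9}$$
This is at most $1/12$ for an open cell. By (8),
$$\mathbb E\sum_hV_h(\varphi_h)\le\frac{Bn}2+\frac{B\xi n}{12}.\tag{10}$$

We claim that, with probability at least $1/2$, some cell with $\theta_i=1$ is never closed. Draw in advance the outcomes of the successive pulls of each cell, and let $N=\lfloor8n/M\rfloor$. Call cell $i$ *quiet* if its ratio after $j$ of these outcomes lies in $[M^{-1/2},2]$ for every $j\le N$. These events are independent across cells.

Given $\theta_i=0$, the ratio is a nonnegative martingale of mean $1$. Its inverse is a submartingale, whose mean after $N$ outcomes is
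$$(1-4\xi^2)^{-N}\le e^{8\xi^2N}\le M^{1/4}.$$
Doob's maximal inequality, applied to both, shows that a cell is quiet with probability at least $\frac{23}{24}(\frac12-M^{-1/4})\ge\frac13$. By Hoeffding's inequality, at least $M/4$ cells are quiet, except with probability at most $e^{-M/72}$. Also, at most $M/8$ cells are pulled more than $N$ times.

Thus, with probability at least $1-e^{-M/72}$, at least $M/8$ cells have a final ratio in $[M^{-1/2},2]$. This last event is determined by the history, and these cells were never closed. By (9), given such a history, each of them has $\theta_i=1$ with probability at least $M^{-1/2}/24$, independently. The probability that none does is at most $e^{-\sqrt M/192}$. The claim follows because $M$ is large.

If $i$ is a cell as in the claim, then $V_h(\varphi^i)\ge B/2+B\xi/3$ in every episode. In all cases $V_h\ge B/2$. Hence
$$\mathbb E\max_\varphi\sum_hV_h(\varphi)\ge\frac{Bn}2+\frac{B\xi n}6.$$
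Subtracting (10) completes the proof. ∎

Next we show that no black-box bandit algorithm, put in place of CAB1, could have given Theorem 8. We use a binary tree as in [1], with different rewards.

**Proposition 12.** *Let $K=1$ and fix $\gamma$. There is $c_\gamma>0$ such that, for all large $n$, every tuner that observes only its own choices and the returns has $\mathbb ER_n\ge c_\gamma\sqrt{n\ln n}$ in some task satisfying Assumption 2.*

*Proof.* Put
$$M=\Bigl\lfloor\frac{\ln n}{2\ln(18/\gamma^2)}\Bigr\rfloor,\qquad a=\frac1{24\pi}\sqrt{\frac Mn},\qquad\tau=\gamma^{2M-1}.$$
For large $n$ we have $M\ge12$. Since $\sqrt M\le2^M$ and $(18/\gamma^2)^M\le\sqrt n$, we also have $9^Ma/\tau\le1/2$.

Write $t=\varphi_1-\varphi_0\in[-1,1]$. Let $t_1,\dots,t_M$ be the zeros of the Chebyshev polynomial $T_M$. Fejér's interpolation polynomials [19],
$$w_i(t)=(1-t_it)\Bigl(\frac{T_M(t)}{M(t-t_i)}\Bigr)^2,$$
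have degree less than $2M$, are nonnegative on $[-1,1]$, sum to $1$, and satisfy $w_i(t_i)=1$.

As $|w_i|\le1$ on $[-1,1]$, its coefficients in the Chebyshev basis have absolute value at most $2$. The recurrence $T_{j+1}=2tT_j-T_{j-1}$ shows that the absolute values of the monomial coefficients of $T_j$ sum to at most $3^j$. Therefore
$$w_i(t)=\sum_{j<2M}\mu_{ij}t^j\qquad\text{with}\qquad\sum_j|\mu_{ij}|\le9^M.$$

The actions are $\pm1$. The old policy plays $+1$ and the ongoing policy always plays $-1$. The state records the actions $\sigma_1,\sigma_2,\dots$ taken so far, and episodes last $2M$ steps. The first reward has density $\rho(u)=2\sin^2(\pi u)$ on $[0,1]$, independently of everything else. The last reward is Bernoulli. Its mean is $1/2$ in task $0$, and in task $i$ it is
$$\frac12+\frac a\tau\sum_{j<2M}\mu_{ij}\,\sigma_1\cdots\sigma_j\in[0,1].$$
All other rewards are zero. Since $\mathbb E[\sigma_1\cdots\sigma_j]=t^j$, the value in task $i$ is $aw_i(t)$ plus a constant.

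Extend $\rho$ by zero and let $\rho_\tau=\rho(\cdot-\tau)$. In task $0$ the return has density $(\rho+\rho_\tau)/2$. In task $i$ the density is
$$\frac{\rho+\rho_\tau}2+\frac{aw_i}\tau(\rho_\tau-\rho)\ \ge\ \frac{\rho+\rho_\tau}4.$$
Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_0\|P_i)\le\frac{4a^2w_i^2}{\tau^2}\int\frac{(\rho-\rho_\tau)^2}{\rho+\rho_\tau}\le\frac{8a^2w_i^2}{\tau^2}\bigl\|\sqrt\rho-\sqrt{\rho_\tau}\bigr\|_2^2.$$
The last norm is at most $\tau\|(\sqrt\rho)'\|_2=\pi\tau$. The divergence is thus at most $8\pi^2a^2w_i=Mw_i/(72n)$. Lemma 9 gives $\mathbb ER_n\ge\sqrt{Mn}/(144\pi)$. ∎

Finally, we put the upper and lower bounds together. Let $\mathcal R_n^{\rm all}$ be the infimum over tuners of the supremum over tasks of $\mathbb ER_n$, for given $\gamma$ and $K$. Define $\mathcal R_n^{\rm fixed}$ in the same way, using only tasks that satisfy Assumption 2.

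**Theorem 13.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$, $K\ge1$ and $0<\gamma<1$,*
$$c^K\le\frac{\mathcal R_n^{\rm fixed}}{\min\{Hn,\ H^{1+K/4}\sqrt n\}}\le C^K,\qquad c^K\le\frac{\mathcal R_n^{\rm all}}{\min\{Hn,\ H^{1+K/4}\sqrt{n\ln(3H)}\}}\le C^K.$$

*Proof.* The upper bounds follow from $R_n\le Hn$ and Theorem 8. In part (b) we take $\delta=2/3$, so that $\Lambda\le2K\ln(3H)$.

For $H\ge H_0$, the lower bounds follow from Propositions 10 and 11 with (6) and (7). Here (6) gives $\ln M\ge\frac14\ln(3H)$ once $H_0$ is large enough.

For $H<H_0$, both denominators are at most $C_1^K\sqrt n$ for an absolute constant $C_1$. It therefore suffices to prove $\mathcal R_n^{\rm fixed}\ge\sqrt n/24$. Take one-step episodes in which the ongoing policy earns a Bernoulli reward of mean $1/2\pm\xi$, with $\xi=1/(6\sqrt n)$. Each old policy earns a Bernoulli reward of mean $1/2$.

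By (5) and Pinsker's inequality, the law of the history under either sign is within total variation $1/4$ of its law for $\xi=0$. The two laws are thus within $1/2$ of each other. The regrets under the two signs are $\xi\sum_h(1-\varphi_{h,0})$ and $\xi\sum_h\varphi_{h,0}$, so their expectations add up to at least $\xi n/2$. One of them is at least $\sqrt n/24$. ∎

## 8 Conclusion

With one old policy and enough episodes, tuning the transfer rate is as hard as playing a bandit with about $\sqrt H$ arms and payoffs of size $H$. By counting its own switches, the agent improves the bound of [1] to the optimal $H^{5/4}\sqrt n$. It can also dispense with the assumption that value functions are fixed in advance, at a cost of order $\sqrt{\ln(3H)}$ that cannot be avoided in general.

Three questions remain. For large libraries, our constants differ by a factor exponential in $K$. The rule *Learn* in Proposition 11 was built for the proof, and we do not know whether ordinary Q-learning forces the same logarithm. Finally, BernTran solves a finite-dimensional convex program before each episode, and we have not studied its running time or its empirical behavior.

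## References

1. Chevaleyre, Y., Machado Pamponet, A. *Adaptive Probabilistic Policy Reuse.* ICONIP 2012.
2. Fernández, F., Veloso, M. *Probabilistic Policy Reuse in a Reinforcement Learning Agent.* AAMAS 2006.
3. Kleinberg, R. *Nearly Tight Bounds for the Continuum-Armed Bandit Problem.* NIPS 2004.
4. Li, S., Zhang, C. *An Optimal Online Method of Selecting Source Policies for Reinforcement Learning.* AAAI 2018.
5. Zaki, M., Mohan, A., Gopalan, A., Mannor, S. *Improper Reinforcement Learning with Gradient-based Policy Optimization.* arXiv:2102.08201, 2021.
6. Iwazaki, S. *Nearly Optimal Algorithms for Adversarial Kernelized Bandits.* arXiv:2605.10299, 2026.
7. Zhang, Y.-J., Qiu, H., Scarlett, J., Jamieson, K. *Near-Optimal Regret in Adversarial Kernel Bandits.* arXiv:2605.26585, 2026.
8. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. *The Nonstochastic Multiarmed Bandit Problem.* SIAM Journal on Computing 32(1), 2002.
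9. McMahan, H. B., Streeter, M. *Tighter Bounds for Multi-Armed Bandits with Expert Advice.* COLT 2009.
10. Metelli, A. M., Papini, M., D'Oro, P., Restelli, M. *Policy Optimization as Online Learning with Mediator Feedback.* AAAI 2021.
11. Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., Restelli, M. *Information Capacity Regret Bounds for Bandits with Mediator Feedback.* arXiv:2402.10282, 2024.
12. Cesa-Bianchi, N., Eldowa, K., Esposito, E., Olkhovskaya, J. *Improved Regret Bounds for Bandits with Expert Advice.* arXiv:2406.16802, 2024.
13. Audibert, J.-Y., Bubeck, S. *Minimax Policies for Adversarial and Stochastic Bandits.* COLT 2009.
14. Abernethy, J., Lee, C., Tewari, A. *Fighting Bandits with a New Kind of Smoothness.* NIPS 2015.
15. Neu, G. *Explore No More: Improved High-Probability Regret Bounds for Non-Stochastic Bandits.* NIPS 2015.
16. Bacchiocchi, F., Cesari, T., Colomboni, R. *An Efficient Minimax-Optimal Algorithm for Adversarial m-Set Bandits.* arXiv:2608.12231, 2026.
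17. Arora, R., Dekel, O., Tewari, A. *Online Bandit Learning against an Adaptive Adversary: from Regret to Policy Regret.* ICML 2012.
18. Shtarkov, Y. M. *Universal Sequential Coding of Single Messages.* Problems of Information Transmission 23(3), 1987.
19. Fejér, L. *Über Interpolation.* Nachrichten der Gesellschaft der Wissenschaften zu Göttingen, 1916, pp. 66–91.
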